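\documentclass{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}

\title[A momentum barrier for the Ginzburg-Landau functional]{A sharp momentum barrier for convex-concave splitting of the Ginzburg-Landau functional on Euclidean domains and graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much momentum can be added to the convex-concave splitting of the Ginzburg-Landau functional before unconditional stability is lost. For double-well potentials with quadratic convex part, the FISTA scheme of Akande, Dondl, Gupta, Onwunta and Wojtowytsch dissipates an explicit energy for every step size if its constant momentum parameter satisfies $\rho\leq 1/2$. For every $\rho\in(1/2,1]$ and every step size, it can fail to converge on a cycle graph and on a planar domain with thin channels, and on weighted graphs of bounded degree it is PSPACE-hard to decide whether the class of a given vertex settles. These examples start from rest and use the potentials $W_R$ of the original article with $R$ large. The obstruction extends to all consistent, linearly stable multistep versions of the splitting with constant coefficients. If such a scheme moves weakly forced flat interfaces of the limiting potential $(|u|-1)^2$ more than twice as fast as split gradient descent can, then it has self-propelled interfaces on a cycle graph. The factor two is optimal.
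\end{abstract}

\maketitle

\section{Introduction}

Phase-field models replace the search for a short boundary between two regions by the minimization of a non-convex energy, the Ginzburg-Landau functional. They are used in materials science, in the computation of minimal surfaces and, on graphs, in semi-supervised learning. A standard minimization method treats the convex part of the energy implicitly and the concave part explicitly \cite{Eyr98}. It decreases the energy for every step size, but larger steps eventually stop making interfaces move faster \cite{DOSW25}.

Akande, Dondl, Gupta, Onwunta and Wojtowytsch \cite{ADG25} propose to recover speed by adding momentum. They consider two schemes:
\begin{enumerate}
\item {\em CINEMA} linearizes the concave part at the current iterate. It provably decreases a total energy for every step size, but shows no substantial acceleration in their experiments.
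\item {\em FISTA}, modeled on \cite{BT09}, linearizes the concave part at an extrapolated point. It is much faster in their experiments, but comes without a stability guarantee.
\end{enumerate}
They suggest that the lack of stability may be what makes FISTA fast. We ask how far the stability theorem for CINEMA can be extended. Does it hold for FISTA with a different energy? Can any scheme of this kind be both fast and unconditionally stable?

We prove the following for potentials with quadratic convex part. Here $\rho$ is the constant factor which multiplies the velocity in each step, and $W_R$ are the smooth approximations of $W_\infty(u)=(|u|-1)^2$ used in \cite{ADG25}.
\begin{enumerate}
\item For $\rho\le 1/2$, FISTA dissipates an explicit energy for every step size. On graphs, it converges for all the potentials $W_R$ (Theorem \ref{theorem stability}).

\item We consider all consistent, linearly stable multistep versions of the splitting with constant coefficients, and we measure their speed on weakly forced flat interfaces of $W_\infty$. A scheme which is more than twice as fast as the best split gradient descent has attracting solutions whose interfaces circle a graph forever, for all large $R$. FISTA with $\rho=1/2$ shows that the factor two is optimal (Theorem \ref{theorem waves} and Corollary \ref{corollary barrier}).

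\item Among potentials whose concave part has second derivative at least $-2\Lambda$, the increments of FISTA tend to zero for all step sizes, initial positions and initial velocities if and only if $\rho\le \frac12(1+\frac1\Lambda)$ (Corollary \ref{corollary threshold}).

\item For every $\rho\in(1/2,1]$, every step size and all large $R$, FISTA can fail to converge when started from rest, both on a cycle graph and on a planar domain with thin channels (Theorem \ref{theorem rest}).

\item In the same range, FISTA simulates space-bounded Turing machines on labeled weighted graphs of bounded degree, starting from zero on the unlabeled vertices. It can visit exponentially many classifications, and deciding whether the class of a vertex settles is PSPACE-hard (Theorem \ref{theorem computation}). For $\rho<1/2$ and $W_\infty$, the number of class changes on such graphs is at most linear (Corollary \ref{corollary changes}).
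\end{enumerate}

Heuristically, the mechanism is rounding. For $W_\infty$ and large steps, an interface on a fine grid which advanced by one vertex is asked to advance by $\rho$ vertices in the next step, and thresholding rounds this to the nearest integer. If $\rho>1/2$, the friction is rounded away. We show that $R$ must tend to infinity in the examples as $\rho$ approaches $1/2$. We make no claim that the particular simulations in \cite{ADG25} fail.

Several ingredients have precedents. Wen, Chen and Pong \cite{WCP17} analyze FISTA for non-convex problems below a curvature-dependent momentum threshold, under a step size restriction which excludes the large steps used here. The value $1/2$ is a known sufficient bound for inertial proximal methods with a non-convex implicit term \cite{BCL16, PS16}. Our stability proof can be read as their argument applied to the Toland dual \cite{Tol79} of the energy. For $W_\infty$ and infinite step size, this dual is the Esedo\=glu-Otto type functional \cite{EO15} which appears without momentum in \cite[Lemma 4.3]{DOSW25}.

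Cycles are an established obstruction in convex optimization \cite{LRP16, GTD23}, where a half-step phase barrier was recently identified in \cite{PT26}. In Theorem \ref{theorem staircase}, we borrow the idea of fitting a nonlinearity to a sinusoidal orbit from \cite{SC21, GTD23}. In all our other examples, the potential is prescribed and the orbit is built from moving interfaces. That lattices can stop interfaces in thresholding schemes is well known \cite{vGGOB14, MY14}. The opposite effect found here resembles rounding cycles in digital filters \cite{Jac69}. Finally, majority networks are PSPACE-complete under a prescribed update schedule \cite{GMST16}, and three-phase clocking goes back at least to the parametron \cite{Got59}. In our construction, FISTA generates its own clock. To our knowledge, neither the sharp barrier nor a non-convergent example was previously known for these discretizations of the Ginzburg-Landau functional.

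Section \ref{section background} introduces the schemes and their interface speed. We prove stability in Section \ref{section stability} and the general barrier in Section \ref{section barrier}. Section \ref{section beyond} describes FISTA above the threshold, and Section \ref{section conclusion} discusses what remains open. Two auxiliary proofs are given in the appendices.

\section{Background Material}\label{section background}

\subsection{The Ginzburg-Landau functional}

We work on a flat torus, on a bounded Lipschitz domain with Neumann boundary conditions, or on a finite graph with edge weights $w_{ij}>0$. On a graph, $u$ may be prescribed to be $\pm1$ on a set of {\em labeled} vertices, and integrals are sums over the remaining vertices. Let $\V$ be the space $H^1$ or the affine space of functions on the graph which respect the labels. The energy is
\[
F_\eps(u) = \eps\,E_{DR}(u) + \frac1\eps\int W(u), \qquad
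E_{DR}(u) = \frac12\int |\nabla u|^2 \quad\text{or}\quad \frac12\sum_{\{i,j\}} w_{ij}|u(i)-u(j)|^2 .
\]
For $\Lambda\in(1,\infty]$, let $\W_\Lambda$ be the class of even potentials $W(u)=u^2+W_{conc}(u)\ge0$ which vanish precisely at $\pm1$, for which $W_{conc}$ is concave and Lipschitz, and for which the non-decreasing function
\[
S := -\tfrac12\, W_{conc}'
\]
is $\Lambda$-Lipschitz. The last condition is void for $\Lambda=\infty$, and at a kink we use the mean of the one-sided derivatives. The potentials of \cite{ADG25, DOSW25} are
\[
W_R(u) = \Big(\sqrt{u^2+1/R}-\sqrt{1+1/R}\Big)^2, \qquad S_R(u) = \frac{\sqrt{R+1}\,u}{\sqrt{Ru^2+1}},
\]
together with $W_\infty$, for which $S_\infty=\sign$. We have $W_R\in\W_{\sqrt{R+1}}$, and $S_R\to\sign$ in $C^1(\{|u|\ge\mu\})$ for every $\mu>0$.

Let $L$ be $\eps^2/2$ times the negative Laplacian, or $\eps^2/2$ times the block of the unnormalized graph Laplacian which belongs to the unlabeled vertices. Set $f(i)=\frac{\eps^2}2\sum_{j\text{ labeled}}w_{ij}u(j)$, so that $f=0$ if there are no labels. Critical points solve $(1+L)u=S(u)+f$, understood as an inclusion where $S$ jumps. When we construct graphs, we always specify the rescaled weights $\eps^2w_{ij}/2$.

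\subsection{FISTA with convex-concave splitting}

Let $\tau>0$, $\rho\in[0,1]$ and $\sigma=\eps^2/(2\tau^2)$. For any sequence, we write $\hat u_n = (1+\rho)u_n-\rho u_{n-1}$. After eliminating the velocity $\rho(u_n-u_{n-1})/\tau$, the FISTA scheme of \cite[Sections 2.4 and 4]{ADG25} reads
\begin{equation}\label{eq fista}
(1+\sigma+L)\,u_{n+1} = \sigma y_n + S(y_n) + f, \qquad y_n=\hat u_n.
\end{equation}
It {\em starts from rest} if $u_{-1}=u_0$. CINEMA with gradient step $\tau^2$ has $S(u_n)$ in place of $S(y_n)$. For $\rho=0$, both reduce to split gradient descent with step size $\tau^2$.

\subsection{Multistep schemes and their mobility}\label{section multistep}

Four real polynomials $a(z)=\sum_l a_lz^l$, $b(z)$, $c(z)$ and $m(z)$ define the more general scheme
\begin{equation}\label{eq multistep}
\sum_{l\ge0} (a_l+b_lL)\,u_{n+1-l} = \sum_{l\ge0} c_l\,S(y_{n-l}) + f, \qquad y_n=\sum_{l\ge0} m_l\,u_{n-l}.
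\end{equation}
We call it {\em admissible} if
\[
a(1)=b(1)=c(1)=m(1)=1, \qquad t\,a(z)+(1-t)\,b(z)\neq0 \quad\forall\ |z|\le1,\ t\in[0,1].
\]
The first condition is consistency: stationary sequences are critical points. The second says that the linear recursion on the left is exponentially stable, uniformly in the eigenvalue $\lambda=1/t-1$ of $L$. We expand
\[
\frac{z\,c(z)\,m(z)}{t\,a(z)+(1-t)\,b(z)} = \sum_{l\ge1}\gamma_l(t)\,z^l.
\]
The $\gamma_l$ are continuous on $[0,1]$ and sum to $1$. By compactness and Cauchy's estimates, $\|\gamma_l\|_\infty$ decays exponentially. The {\em delay} of the scheme is the affine function
\[
D(t) := \sum_{l\ge1} l\,\gamma_l(t) = 1+c'(1)+m'(1)-t\,a'(1)-(1-t)\,b'(1).
\]
If we replace $S(y_n)$ in \eqref{eq multistep} by a given sequence $(s_n)_{n\in\Z}$ of polynomial growth in $L^2$, the spectral theorem yields a unique solution of polynomial growth, and
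\begin{equation}\label{eq representation}
y_n = \sum_{l\ge1}\gamma_l(K)\,K\,(s_{n-l}+f), \qquad K:=(1+L)^{-1}.
\end{equation}

The delay determines how quickly a flat interface responds to a driving force.

\begin{lemma}[Interface speed]\label{lemma mobility}
Consider an admissible scheme on $\R$ with $L=-\partial_x^2$ and $W=W_\infty$. For every small $v>0$, there is a constant force $f=D(1/2)\,v+o(v)$ for which \eqref{eq multistep} has a traveling wave solution with $\sign y_n(x)=\sign(x+nv)$.
\end{lemma}

See Appendix \ref{appendix mobility} for the proof. We therefore call $1/|D(1/2)|\in(0,\infty]$ the {\em mobility} of the scheme.

FISTA and CINEMA both have $a(z)=1+\sigma(1-z)(1-\rho z)$ and $b=c=1$, with $m(z)=1+\rho-\rho z$ and $m=1$ respectively. For $|z|\le1$, each of $1-z$ and $1-\rho z$ vanishes or has positive real part. Their product is thus never a negative real number, and both schemes are admissible. We find
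\begin{equation}\label{eq delays}
D_{\mathrm{FISTA}}(t) = (1-\rho)(1+\sigma t), \qquad D_{\mathrm{CINEMA}}(t) = 1+(1-\rho)\,\sigma t.
\end{equation}
The mobility of gradient descent increases to $1$ as $\tau\to\infty$. That of CINEMA never exceeds $1$, while that of FISTA approaches $1/(1-\rho)$. This agrees with the experiments in \cite{ADG25}.

\section{Unconditional stability for moderate momentum}\label{section stability}

We write $J:=\frac\eps2F_\eps = Q-H$ with the convex functionals
\[
Q(u) = \frac{\eps^2}2E_{DR}(u)+\frac{1+\sigma}2\,\|u\|^2, \qquad H(u) = \frac\sigma2\,\|u\|^2-\frac12\int W_{conc}(u).
\]
Here $\|\cdot\|$ is the $L^2$-norm. Let $\|w\|_Q=\|(1+\sigma+L)^{1/2}w\|$ and $p_n=\sigma y_n+S(y_n)\in\partial H(y_n)$. Then \eqref{eq fista} states that $u_{n+1}$ minimizes
\[
M_n(u) := Q(u)-H(y_n)-\langle p_n,u-y_n\rangle
\]
over $\V$. Our energy is the minimal value of this subproblem plus a kinetic term:
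\[
\E_n := M_n(u_{n+1})+\frac\rho2\,\|w_n\|_Q^2, \qquad w_n:=u_{n+1}-u_n.
\]

\begin{theorem}[Stability of FISTA]\label{theorem stability}
Let $W\in\W_\Lambda$, $\tau,\eps>0$, $u_{-1},u_0\in\V$ and
\[
0\le\rho\le\rho_*:=\frac12+\frac{1+\sigma}{2(\Lambda+\sigma)}.
\]
\begin{enumerate}
\item We have $\E_n\ge J(u_{n+1})\geq 0$ and, for $n\ge1$,
\begin{equation}\label{eq dissipation}
\E_{n-1}-\E_n \ge (\rho_*-\rho)\,\|w_n\|_Q^2+\frac\rho2\,\|w_n-w_{n-1}\|_Q^2.
\end{equation}
If the scheme starts from rest, then $\E_0\le J(u_0)$ and thus $F_\eps(u_n)\le F_\eps(u_0)$ for all $n$.
\item We have $\|w_n\|_Q\to0$. The sequence $u_n$ is precompact in $L^2$, and its accumulation points are critical points of $F_\eps$.
\item On a graph, $u_n$ converges if $\rho\le1/2$ and $W=W_R$ with $R\in(0,\infty]$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf First claim.} By the convexity of $H$, we have $M_n\ge J$ with equality at $y_n\in\V$. Since $M_n$ is quadratic,
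\begin{equation}\label{eq quadratic}
M_n(u) = M_n(u_{n+1})+\tfrac12\|u-u_{n+1}\|_Q^2 \qquad\forall\ u\in\V.
\end{equation}
Consider
\[
B_n := M_{n-1}(y_n)-M_n(y_n) = H(y_n)-H(y_{n-1})-\langle p_{n-1},y_n-y_{n-1}\rangle\ge0.
\]
We evaluate both terms by \eqref{eq quadratic}, using $y_n-u_n=\rho w_{n-1}$ and $u_{n+1}-y_n=w_n-\rho w_{n-1}$. This gives
\[
M_{n-1}(u_n)-M_n(u_{n+1}) = B_n+\tfrac12\|w_n\|_Q^2-\rho\,\langle w_n,w_{n-1}\rangle_Q,
\]
or equivalently
\[
\E_{n-1}-\E_n = B_n+\Big(\frac12-\rho\Big)\|w_n\|_Q^2+\frac\rho2\,\|w_n-w_{n-1}\|_Q^2.
\]
This proves \eqref{eq dissipation} if $\Lambda=\infty$. Otherwise $\nabla H$ is $(\Lambda+\sigma)$-Lipschitz, so $2(\Lambda+\sigma)B_n\ge\|p_n-p_{n-1}\|^2$ by the standard inequality \cite[Theorem 2.1.5]{Nes18}. Subtracting consecutive steps of \eqref{eq fista} yields $\|w_n\|_Q^2=\langle p_n-p_{n-1},w_n\rangle$. As $\|w_n\|_Q^2\ge(1+\sigma)\|w_n\|^2$, we obtain $\|p_n-p_{n-1}\|^2\ge(1+\sigma)\|w_n\|_Q^2$, and \eqref{eq dissipation} follows. If $y_0=u_0$, then \eqref{eq quadratic} shows that $\E_0=J(u_0)-\frac{1-\rho}2\|w_0\|_Q^2$.

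{\bf Second claim.} Since $J(u_n)$ is bounded and $W$ grows quadratically, $u_n$ is bounded in $H^1$ and precompact in $L^2$. If $\rho<\rho_*$, then $\|w_n\|_Q\to0$ by \eqref{eq dissipation}. If $\rho=\rho_*$, then $\|w_n-w_{n-1}\|_Q\to0$. For fixed $k$, we then have $k\,w_n=u_{n+k}-u_n+o(1)$, so $\limsup\|w_n\|_Q\le C/k$, and we let $k\to\infty$.

If $u_n\to u^*$ in $L^2$ along a subsequence, then also $y_n$ and $u_{n+1}$ converge to $u^*$, strongly in $L^2$ and weakly in $H^1$. Along a further subsequence, $p_n$ converges weakly to an element of $\partial H(u^*)$. We pass to the limit in the weak form of \eqref{eq fista}.

{\bf Third claim.} If $R=\infty$, then \eqref{eq fista} and the second claim give $\sign y_n-\sign y_{n-1}\to0$. Hence $\sign y_n$ is eventually constant, and $u_n$ solves a stable linear recursion with constant right hand side.

If $R<\infty$, then $\rho<\rho_*$, and we use the standard \L ojasiewicz argument \cite{AB09}. We have $\E_n=\Psi(u_{n+1},u_n,y_n)$ for the real analytic function
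\[
\Psi(u,u',y) = Q(u)-H(y)-\langle\nabla H(y),u-y\rangle+\tfrac\rho2\|u-u'\|_Q^2.
\]
Its partial gradients at this point are $\pm\rho(1+\sigma+L)w_n$ and $-\nabla^2H(y_n)(w_n-\rho w_{n-1})$. With $\delta_n=(\E_{n-1}-\E_n)^{1/2}$, inequality \eqref{eq dissipation} gives $\|w_n\|+\|\nabla\Psi\|\le C\delta_n$. Let $e_n=\E_n-\lim_k\E_k$. If $e_n=0$ for some $n$, the sequence becomes constant. Otherwise, the \L ojasiewicz inequality on a compact set containing the iterates yields $\vartheta\in(0,1)$ such that $e_n^\vartheta\le C\|\nabla\Psi\|\le C'\delta_n$ for large $n$. By concavity,
\[
e_n^{1-\vartheta}-e_{n+1}^{1-\vartheta}\ge(1-\vartheta)\,\frac{\delta_{n+1}^2}{e_n^\vartheta}\ge \frac{1-\vartheta}{C'}\,\frac{\delta_{n+1}^2}{\delta_n}\ge \frac{1-\vartheta}{C'}\,(2\delta_{n+1}-\delta_n).
\]
Thus $\delta_n$ is summable, and so is $\|w_n\|$.
\end{proof}

The proof of the first claim only uses that $\V$ is affine, $Q$ is quadratic and $H$ is convex. It therefore also applies to the volume-preserving and multi-class versions in \cite[Appendix C]{ADG25}, including the choice $\rho=0.4$ made there for synthetic data.

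\begin{corollary}[Few class changes]\label{corollary changes}
Let $W=W_\infty$ and $\rho<1/2$, and start FISTA from rest with $|u_0|\le1$ on a graph with $\nu$ vertices. There are at most $C\nu$ pairs $(n,j)$ with $\sign u_{n+1}(j)\neq\sign u_n(j)$, where $C$ depends only on $\rho,\tau,\eps$ and the maximal weighted degree.
\end{corollary}

\begin{proof}
Since $p_n-p_{n-1}=(1+\sigma+L)w_n$, we have $\sum_n\|p_n-p_{n-1}\|^2\le C\,J(u_0)\le C\nu$. Every change of $\sign y_n(j)$ contributes at least $1$ to this sum. While $\sign y_n(j)$ is constant, the sign of $u_n(j)=(y_n(j)+\rho u_{n-1}(j))/(1+\rho)$ changes at most twice.
\end{proof}

\section{A barrier for multistep schemes}\label{section barrier}

\subsection{Robust solutions}

Our solutions only sample $S$ where it is flat, which makes them stable. We call a periodic solution {\em attracting} if it attracts a neighborhood of its starting values.

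\begin{lemma}\label{lemma robust}
Let $\bar u_n$ solve an admissible scheme on a graph with nonlinearity $\bar S$. Assume that, for some $\mu>0$, the function $\bar S$ is constant on each of the intervals $[\bar y_n(j)-\mu,\bar y_n(j)+\mu]$.
\begin{enumerate}
\item There is $\eta>0$ with the following property. Let $u_n$ be a sequence whose starting values are $\eta$-close to those of $\bar u_n$, and which solves the scheme up to a residual of size at most $\eta$ for as long as $\|y_n-\bar y_n\|_\infty\le\mu$. Then $\|y_n-\bar y_n\|_\infty\le\mu$ for all $n$.
\item If $\bar u_n$ is periodic, then it is attracting. Every $S$ which is sufficiently $C^1$-close to $\bar S$ on these intervals has a nearby attracting solution with the same period.
\end{enumerate}
\end{lemma}

\begin{proof}
While $\|y_n-\bar y_n\|_\infty\le\mu$, the difference $u_n-\bar u_n$ solves the linear recursion on the left of \eqref{eq multistep}, driven only by the residual. Every non-zero eigenvalue $\zeta$ of its companion matrix satisfies $a(1/\zeta)+\lambda\, b(1/\zeta)=0$ for an eigenvalue $\lambda\ge0$ of $L$, so $|\zeta|<1$. Thus $\|y_{n+1}-\bar y_{n+1}\|_\infty\le C\eta$ with $C$ independent of $n$, and the first claim follows by induction.

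In the periodic case, the period map is affine near its fixed point, and its linear part has spectral radius less than one. Such a fixed point is attracting and persists under $C^1$-small perturbations.
\end{proof}

\subsection{Self-propelled interfaces}

On the cycle $\Z/2N\Z$, let
\[
L_0u(j) = 2u(j)-u(j-1)-u(j+1), \qquad \chi(j)=\begin{cases}1&1\le j\le N\\-1&N<j\le 2N.\end{cases}
\]
We call $u$ {\em antiperiodic} if $u(j+N)=-u(j)$.

\begin{theorem}[Self-propelled interfaces]\label{theorem waves}
Let $\ell>0$ and $t_\ell=\frac12\big(1-\frac\ell{\sinh\ell}\big)$. Consider an admissible scheme with $|D(t_\ell)|<1/2$ on the cycle with $L=(N/\ell)^2L_0$ and $f=0$. For every sufficiently large $N$, there is $R_0<\infty$ such that for $W=W_R$ with $R\in[R_0,\infty]$, the scheme has an attracting $2N$-periodic solution with
\[
\sign y_n(j) = \chi(j+n).
\]
\end{theorem}

For $\ell=1/(\sqrt2\,\eps)$, this is the finite difference discretization of the periodic unit interval, and $t_\ell\to1/2$ as $\eps\to0$. Two flat interfaces travel by one grid point per step although no force acts on them. Extending the solution constantly in the other variables gives attracting stripes on periodic grids in every dimension.

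\begin{proof}
{\bf Step 1. Reduction to a sign condition.} Define a periodic solution of the linear recursion by \eqref{eq representation} with $s_n=\chi(\cdot+n)$. Then $y_n=y_0(\cdot+n)$, and $y_0$ is antiperiodic. It suffices to show that $y_0>0$ on $\{1,\dots,N\}$. Indeed, we then have a solution for $W_\infty$, and Lemma \ref{lemma robust} applies.

Let $\phi=K\chi$ and $d=\chi-\chi(\cdot-1)=2(1_{\{1\}}-1_{\{N+1\}})$. As $\sum_l\gamma_l=1$,
\begin{equation}\label{eq y0}
y_0 = \phi-\sum_{l\ge1}\sum_{l'=0}^{l-1}\big(\gamma_l(K)Kd\big)(\cdot-l').
\end{equation}

{\bf Step 2. Asymptotics near an interface.} For a continuous function $\gamma$, the discrete Fourier transform gives
\begin{equation}\label{eq fourier}
\big(\gamma(K)Kd\big)(j) = \frac2N\sum_{\substack{-N<k\le N\\ k\text{ odd}}}\gamma(q_k)\,q_k\,e^{\mathrm i\pi k(j-1)/N}, \qquad
q_k=\Big(1+\frac{4N^2}{\ell^2}\sin^2\frac{\pi k}{2N}\Big)^{-1}.
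\end{equation}
By symmetry $\phi(0)=-\phi(1)$, so $\beta:=\phi(1)=\frac12(Kd)(1)=\frac1N\sum_kq_k>0$. The expression \eqref{eq fourier} is bounded by $2\beta\|\gamma\|_\infty$, and hence
\begin{equation}\label{eq uniform}
\|y_0-\phi\|_\infty\le C_0\,\beta, \qquad C_0=2\sum_l l\,\|\gamma_l\|_\infty.
\end{equation}
We have $q_k\le(1+4k^2/\ell^2)^{-1}$ and $q_k\to\bar q_k:=(1+\pi^2k^2/\ell^2)^{-1}$ as $N\to\infty$. The partial fraction expansion
\[
\sum_{k\in\Z\text{ odd}}\frac1{x^2+\pi^2k^2/\ell^2} = \frac\ell{2x}\tanh\frac{x\ell}2
\]
and its derivative at $x=1$ show that $\sum_k\bar q_k^2/\sum_k\bar q_k=t_\ell$. Fix $j\in\Z$. By dominated convergence in \eqref{eq y0} and \eqref{eq fourier}, and since $D$ is affine,
\[
\frac{\phi(j)-\phi(j-1)}{2\beta}\to1, \qquad \frac{\phi(j)-y_0(j)}{2\beta}\to\frac{\sum_kD(\bar q_k)\,\bar q_k}{\sum_k\bar q_k}=D(t_\ell).
\]
Consequently,
\begin{equation}\label{eq local}
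\phi(j)/\beta\to2j-1, \qquad y_0(j)/\beta\to2j-1-2D(t_\ell).
\end{equation}

{\bf Step 3. Positivity.} Fix an integer $I$ with $2I-1>C_0$. The second limit in \eqref{eq local} is positive for $j\ge1$ and negative for $j\le0$. For large $N$, antiperiodicity thus gives $y_0(j)>0$ for $1\le j\le I$ and for $N-I<j\le N$.

By the maximum principle $\phi\le1$, so $L\phi=1-\phi\ge0$ on $\{1,\dots,N\}$. Hence $\phi$ is concave there, and it is symmetric about $(N+1)/2$. For the remaining $j$ and large $N$, we conclude from \eqref{eq uniform} and \eqref{eq local} that $y_0(j)\ge\phi(I)-C_0\beta>0$.
\end{proof}

\begin{corollary}[The factor two]\label{corollary barrier}
Consider the admissible schemes for which $u_{n+1}-u_n\to0$ on every weighted cycle graph, for every $W_R$ with $R<\infty$ and for all starting values. The supremum of their mobilities is $2$.
\end{corollary}

\begin{proof}
If $|D(1/2)|<1/2$, then Theorem \ref{theorem waves} applies for large $\ell$. On the other hand, FISTA with $\rho=1/2$ qualifies by Theorem \ref{theorem stability}, and its mobility $2/(1+\sigma/2)$ tends to $2$ as $\tau\to\infty$.
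\end{proof}

Since the obstruction is a periodic orbit, no modification of the energy can yield strict dissipation for a faster admissible scheme.

\subsection{Potentials with bounded curvature}

If we may choose the potential, we can also match the dependence on $\Lambda$ in Theorem \ref{theorem stability}.

\begin{theorem}[Cycles under a curvature bound]\label{theorem staircase}
Let $\Lambda<\infty$ and consider an admissible scheme with $\Lambda t\,(1-2|D(t)|)>1$ for some $t\in(0,1]$. There are a smooth $W\in\W_\Lambda$ and a cycle graph on which the scheme has a non-stationary attracting periodic solution. If $t=1$, the solution can be chosen constant in space.
\end{theorem}

\begin{proof}
Choose $D'\in(|D(t)|,1/2)$ with $\Lambda t(1-2D')>1$ and let $\omega=\pi/(2N)$. If $t<1$, we give the cycle $\Z/4N\Z$ the equal weights for which $K$ has the eigenvalue $t$ on $e^{\pm\mathrm i\omega j}$, and we set $\xi=\omega(j+n-\frac12)$. If $t=1$, we set $\xi=\omega(n-\frac12)$. For $s_n(j)=\eta\sin\xi$, formula \eqref{eq representation} gives
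\[
y_n(j)=\eta r\sin(\xi-\psi), \qquad re^{-\mathrm i\psi}=t\sum_l\gamma_l(t)\,e^{-\mathrm il\omega}.
\]
As $N\to\infty$, we have $r\to t$ and $\psi/\omega\to D(t)$. In particular, $|\psi|<\omega D'$ for large $N$.

Modulo $2\pi$, each $\xi$ equals $\xi_k$ or $\pi-\xi_k$, where $\xi_k=\omega(k-\frac12)$ and $-N<k\le N$. In either case $s_n(j)=\eta\sin\xi_k$, and $y_n(j)$ lies in the interior of
\[
I_k=\big[\eta r\sin(\xi_k-\omega D'),\ \eta r\sin(\xi_k+\omega D')\big].
\]
These intervals are disjoint and ordered. We set $S=\eta\sin\xi_k$ on $I_k$ and interpolate linearly. By the sum-to-product formula, the slope in every gap is
\[
\frac{\sin(\omega/2)}{r\,\sin(\omega/2-\omega D')}\ \longrightarrow\ \frac1{t\,(1-2D')}<\Lambda.
\]
Fix a large $N$. To the right of $I_N$, we let $S$ rise with slope $\Lambda$ until it reaches $1$ and keep it constant afterwards. We extend $S$ as an odd function and mollify it with an even kernel so narrow that $S$ is unchanged near the values $y_n(j)$.

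Let $W(u)=2\int_{|u|}^1(S(x)-x)\dd x$. As $\eta\to0$, the function $S$ converges to $\min\{\Lambda x,1\}$ uniformly on $[0,\infty)$. For small $\eta$, it follows that $W=(|u|-1)^2$ for $|u|\ge\frac12(1+\frac1\Lambda)$ and that $W>0$ elsewhere. Thus $W\in\W_\Lambda$, and Lemma \ref{lemma robust} concludes the proof.
\end{proof}

\begin{corollary}[The exact momentum threshold]\label{corollary threshold}
Fix $\Lambda\in(1,\infty]$, $\rho\in[0,1]$, $\eps>0$ and any torus, Neumann domain or unlabeled graph. The increments of FISTA tend to zero for all $\tau>0$, $W\in\W_\Lambda$ and $u_{-1},u_0\in\V$ if and only if $\rho\le\frac12(1+\frac1\Lambda)$.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem \ref{theorem stability}, as $\rho_*\ge\frac12(1+\frac1\Lambda)$. For necessity, we may assume that $\Lambda<\infty$ and $\Lambda(2\rho-1)>1$. By \eqref{eq delays}, Theorem \ref{theorem staircase} applies with $t=1$ when $\sigma$ is small. A spatially constant solution solves the scheme in all these settings.
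\end{proof}

\section{FISTA above the threshold}\label{section beyond}

In this section, we fix $\rho\in(1/2,1]$ and arbitrary $\tau,\eps>0$. We return to the potentials $W_R$ and start from rest, as in \cite{ADG25}.

\subsection{Perpetual motion from rest}

Fix an integer $N>4\rho/(2\rho-1)$. For the value $\rho=10/11$ used for planar curves in \cite{ADG25}, we may take $N=5$. The operator $L_0$ is invertible on antiperiodic functions, so we can define the antiperiodic function $\phi_\theta=(\theta+L_0)^{-1}\chi$ for $\theta\ge0$. Let
\[
Z_0(j)=\begin{cases}4\,\phi_\theta(j)& j\in\{0,N\}\\ \phi_\theta(j)&\text{else,}\end{cases} \qquad Z_n=\phi_\theta(\cdot+n-1)\quad\text{for }n\ge1.
\]
Then $(\theta+L_0)Z_{n+1}=\chi(\cdot+n)$ for $n\ge0$.

\begin{lemma}[A clock]\label{lemma clock}
For all small $\theta\ge0$, we have $\sign Z_0=\chi$ and $\sign\hat Z_n=\chi(\cdot+n)$ for $n\ge1$.
\end{lemma}

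\begin{proof}
These are finitely many strict inequalities, so we may assume that $\theta=0$. Then $\phi_0(j)=\frac12j(N+1-j)-\frac N4$ for $0\le j\le N+1$, and $\sign\phi_0=\chi$. The function $\hat Z_1$ equals $\phi_0$ except at $j=0,N$, where it is $(1-3\rho)\phi_0$. Its sign is therefore $\chi(\cdot+1)$.

For $n\ge2$, we have $\hat Z_n=Y(\cdot+n)$ with $Y(j)=(1+\rho)\phi_0(j-1)-\rho\phi_0(j-2)$. Using $\phi_0(-1)=-\phi_0(2)$ and $L_0\phi_0=\chi$, we compute
\[
Y(1)=\frac{(2\rho-1)N}4-\rho>0, \qquad Y(j)=(1-\rho)\,\phi_0(j-1)+\rho\,\big(1+\phi_0(j)\big)>0
\]
for $2\le j\le N$. Antiperiodicity gives the remaining signs.
\end{proof}

\begin{theorem}[Non-convergence from rest]\label{theorem rest}
There is $R_0<\infty$ such that the following hold for FISTA started from rest.
\begin{enumerate}
\item On the cycle with $2N$ vertices and suitable equal weights, there is a non-empty open set of initial conditions for which $u_{n+1}-u_n\not\to0$ for every $W_R$ with $R\in[R_0,\infty]$.
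\item For every $R\in[R_0,\infty)$, there are a bounded Lipschitz domain $\Omega\subset\R^2$ and $u_0\in H^1(\Omega)$ such that, with Neumann conditions and $W=W_R$, we have $u_{n+1}-u_n\not\to0$ in $L^2(\Omega)$.
\end{enumerate}
\end{theorem}

The domain consists of squares which are small compared to $\eps$ and joined by thin channels. By Theorem \ref{theorem stability}, any such example must have $\sqrt{R+1}>1/(2\rho-1)$.

\begin{proof}
{\bf First claim.} Let $L=\Gamma L_0$ and $U_n=\Gamma u_n$. For $W_\infty$, the scheme becomes
\[
\Big(\frac{1+\sigma}\Gamma+L_0\Big)U_{n+1}=\sign\hat U_n+\frac\sigma\Gamma\,\hat U_n.
\]
Take $\theta=0$ and $U_{-1}=U_0=Z_0$. The iterates are antiperiodic, and on antiperiodic functions the inverse of the matrix on the left is $L_0^{-1}+O(1/\Gamma)$. For large $\Gamma$, Lemma \ref{lemma clock} and induction give $\|U_n-Z_n\|_\infty\le C/\Gamma$ and $\sign\hat U_n=\chi(\cdot+n)$ for all $n$.

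We fix such a $\Gamma$ and call the solution $\bar u_n$. It is bounded, and $\chi(j+n)\,\bar y_n(j)\ge2\mu$ for some $\mu>0$. Let $\eta$ be given by Lemma \ref{lemma robust}, and choose $R_0$ such that $|S_R-\sign|\le\eta/2$ on $\{|y|\ge\mu\}$ for $R\ge R_0$. All solutions starting near $\bar u_0$ then satisfy $\chi(j+n)\,y_n(j)\ge\mu$. Thus $\|y_{n+1}-y_n\|_\infty\ge2\mu$ for all $n$, which proves the claim.

{\bf Second claim.} In Appendix \ref{appendix channels}, we construct domains $\Omega_\delta$ of bounded area and isometries $\iota:\R^{2N}\to L^2(\Omega_\delta)$ with $S_R(\iota v)=\iota S_R(v)$ such that $L_\delta=-\frac\Gamma\delta\Delta$ satisfies
\begin{equation}\label{eq resolvent}
\big\|(1+\sigma+L_\delta)^{-1}-\iota\,(1+\sigma+\Gamma L_0)^{-1}\iota^*\big\|_{L^2\to L^2}\le C\delta^{1/4}.
\end{equation}
A dilation by $\eps\sqrt{\delta/(2\Gamma)}$ turns $L_\delta$ into $-\frac{\eps^2}2\Delta$, so it suffices to run \eqref{eq fista} with $L_\delta$. Choose $u_0\in H^1$ with $\|u_0-\iota\bar u_0\|\le\delta^{1/4}$, and define
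\[
v_{-1}=v_0=\bar u_0, \qquad v_{n+1}=(1+\sigma+\Gamma L_0)^{-1}\iota^*\big(\sigma y_n+S_R(y_n)\big).
\]
Suppose that $\|\hat v_k-\bar y_k\|_\infty\le\mu$ and $\|u_k-\iota v_k\|\le1$ for $k\le n$. Then these $y_k$ are bounded independently of $n$ and $\delta$, and \eqref{eq resolvent} gives $\|u_k-\iota v_k\|\le C\delta^{1/4}$ for $k\le n+1$. Since $S_R$ is Lipschitz, $v_k$ solves the graph scheme for $W_\infty$ in these steps up to a residual of size $\eta/2+C_R\,\delta^{1/4}$. For small $\delta$, Lemma \ref{lemma robust} closes the induction. Hence $\|y_{n+1}-y_n\|\ge2\mu-C\delta^{1/4}\ge\mu$ for all $n$.
\end{proof}

\subsection{Semi-supervised learning as computation}

In binary classification, the class of a vertex $j$ after $n$ steps is $\sign u_n(j)$. The neutral initialization is $u_{-1}=u_0=0$ on the unlabeled vertices.

\begin{theorem}[Hardness of prediction]\label{theorem computation}
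There are a finite set of weights, a degree bound and constants $R_0,c_0>0$, depending only on $\rho,\tau,\eps$, such that the following hold for FISTA with the neutral initialization and $W=W_R$, $R\in[R_0,\infty]$, on labeled graphs with these weights and degrees.
\begin{enumerate}
\item Given a graph and a vertex $j$, it is PSPACE-hard to distinguish the case that $u_n(j)<0$ for all $n\ge1$ from the case that $u_n(j)$ changes sign infinitely often.
\item For arbitrarily large $\nu$, there is a graph with $\nu$ vertices on which the classification $\sign u_n$ takes at least $2^{c_0\nu}$ different values.
\end{enumerate}
\end{theorem}

The idea is that clocks periodically push a vertex to the verge of changing its class. At that moment, weak edges to its neighbors decide the outcome.

\begin{proof}
{\bf Step 1. From matrices to labeled graphs.} Let $A$ be a symmetric matrix with non-positive off-diagonal entries and row sums $r_j\ge r>0$, so that $\|A^{-1}\|_{\infty\to\infty}\le1/r$. Suppose that we are given a vector $f$, a bounded sequence $\bar U_n$ with $\bar U_{-1}=\bar U_0=0$, and vectors $s_n$ with $s_0=0$ and entries $\pm1$ for $n\ge1$, such that
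\begin{equation}\label{eq certificate}
\|A\bar U_{n+1}-s_n-f\|_\infty\le\frac{r\mu}{12}\quad(n\ge0), \qquad s_n(j)\,\hat{\bar U}_n(j)\ge\mu>0\quad(n\ge1).
\end{equation}
We join distinct vertices with the weights $-\Gamma A_{ij}$, where these are non-zero. We give each vertex $j$ two private neighbors with labels $\pm1$ and weights $\frac12(\Gamma r_j-1-\sigma\pm f(j))$, which are positive for large $\Gamma$. Then $1+\sigma+L=\Gamma A$, and $U_n=\Gamma u_n$ solves
\[
AU_{n+1}=S_R(\hat U_n/\Gamma)+\frac\sigma\Gamma\,\hat U_n+f.
\]
We claim that $\|U_n-\bar U_n\|_\infty\le\mu/6$ for all $n$. This holds for $n\le1$ since $S_R(0)=0$. If it holds up to $n\ge1$, then $s_n\hat U_n\ge\mu/2$ at every vertex. Choosing first $\Gamma$ and then $R_0$ large, the sum of the first two terms on the right is within $r\mu/12$ of $s_n$. This proves the claim for $n+1$. In particular, $\sign y_n=s_n$. The choices depend only on $\sigma,r,\mu$ and the bounds for $f$ and $\bar U_n$.

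{\bf Step 2. Circuits.} Consider a set of {\em gates} divided into layers $p\in\Z/3\Z$. Each gate $g$ has one or two inputs in the preceding layer, is an input of at most two gates, and has a threshold $k_g\in\{1,2\}$. We write $g'\sim g$ if one of the two is an input of the other, and $\deg g\le4$ for the number of such $g'$. We identify true and false with $1$ and $-1$.

Choose $N=3M$ in Lemma \ref{lemma clock} with $M\ge3$. We define the states $s_n(g)$ for $n\ge1$ as follows. Initially, layer $0$ carries given values and all other gates are false.
\begin{itemize}
\item At times $n\equiv2Mp \pmod{6M}$, layer $p$ is {\em evaluated}: $g$ becomes true if and only if at least $k_g$ of its inputs are true.
\item At times $n\equiv2Mp+3M\pmod{6M}$, layer $p$ is {\em reset} to false.
\item At all other times, layer $p$ is {\em idle} and keeps its state.
\end{itemize}
When layer $p$ is evaluated at time $n$, the other layers are idle. At times $n-2$ and $n-1$, layer $p-1$ holds its initial or last evaluated values, while layers $p$ and $p+1$ are false.

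{\bf Step 3. Clock signals.} Fix $\theta\in(0,1]$ as in Lemma \ref{lemma clock}. For $n\in\Z$, let $\pi^p_n$ be $\frac32$, $-\frac32$ or $0$ according to whether $n$ is congruent to an evaluation, reset or idle time of layer $p$. Set
\[
\Xi^p_n=\sum_{l\ge0}\frac{\rho^l}{(1+\rho)^{l+1}}\,\pi^p_{n-l}, \qquad\text{so that}\quad \hat\Xi^p_n=\pi^p_n, \quad \Xi^p_{n+N}=-\Xi^p_n.
\]
The non-zero terms of the series alternate in sign and decrease in size. At idle times, we thus have $|\Xi^p_n|\le\frac32\rho/(1+\rho)^2\le\frac38$.

The translates of $\chi$ span the antiperiodic functions, and hence so do those of $\phi_\theta$. There are therefore coefficients with
\[
\sum_j\beta^p(j)\,\phi_\theta(j+n-2)=\Xi^p_n\qquad\forall\ n\in\Z.
\]
Since $\phi_\theta$ has mean zero, we may add a constant to make all $\beta^p(j)$ positive. Let $\alpha=2+\max_p\sum_j\beta^p(j)$.

{\bf Step 4. Gates and clocks.} Let $\kappa>0$ be small and $P=\lceil\kappa^{-2}\rceil$. All implicit constants below are independent of $\kappa$ and of the circuit. We define a symmetric matrix $A'$ and a vector $f'$. A gate $g$ in layer $p$ is a vertex with
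\[
A'_{gg}=\alpha, \qquad A'_{gg'}=-\kappa\ \text{ for }g'\sim g, \qquad f'(g)=-\tfrac12+\kappa\lambda_g, \qquad \lambda_g=\frac{\frac32\deg g-2k_g+1}\alpha.
\]
The gate has $P$ private copies of the cycle, each with diagonal block $\theta+L_0$ and $f'=0$. Vertex $j$ of each copy is coupled to $g$ by the entry $-\beta^p(j)/P$.

For $n\ge1$, we set $\bar U_n=Z_{n-1}$ and $s_n=\chi(\cdot+n-1)$ on the cycles. On the gates, we set
\[
\bar U_n(g)=X_n(g)+\frac\kappa\alpha\Big(\lambda_g+\sum_{g'\sim g}X_n(g')\Big), \qquad X_n(g)=\frac{s_{\max\{n-1,1\}}(g)-\frac12+\Xi^p_n}\alpha.
\]
Substitution gives
\begin{equation}\label{eq residual}
A'\bar U_{n+1}=s_n+f'+O(\kappa^2)\qquad\forall\ n\ge1.
\end{equation}
Indeed, the error in the row of a gate is $-\kappa\sum_{g'\sim g}(\bar U_{n+1}-X_{n+1})(g')$, and in the row of a cycle vertex it is $-\beta^p(j)\,\bar U_{n+1}(g)/P$.

We verify the sign condition in \eqref{eq certificate} with $\mu=\kappa/\alpha^2$ and $\kappa$ small. On the cycles, it follows from Lemma \ref{lemma clock}. For a gate, the bound on $\Xi^p_n$ gives
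\begin{equation}\label{eq idle}
s_n(g)\,\bar U_n(g)\ge\frac1{8\alpha}-O(\kappa)\qquad\text{at idle times}.
\end{equation}
This covers $n=1$, since $\hat{\bar U}_1=(1+\rho)\bar U_1$. For $n\ge2$, we have $\hat{\bar U}_n(g)=\hat X_n(g)+O(\kappa)$ and
\[
\alpha\hat X_n(g)=(1+\rho)\,s_{n-1}(g)-\rho\,s_{\max\{n-2,1\}}(g)-\tfrac12+\pi^p_n.
\]
At idle times, this has the sign $s_{n-1}(g)=s_n(g)$ and modulus at least $1/2$. At reset times, it is at most $-1$. At evaluation times it vanishes, and the term of order $\kappa$ decides. By Step 2, $\alpha\hat X_n(g')$ then equals $\frac12$ for the true inputs of $g$ and $-\frac32$ for all other $g'\sim g$. If $k$ inputs are true, we obtain
\[
\hat{\bar U}_n(g)=\frac\kappa{\alpha^2}\,\big(2(k-k_g)+1\big),
\]
which has the sign $s_n(g)$ and modulus at least $\mu$.

{\bf Step 5. The first time step.} It remains to satisfy \eqref{eq certificate} for $n=0$. The defect $e=A'\bar U_1-f'$ obeys $\|e\|_\infty\le C_1$ with $C_1\geq 1$ independent of $\kappa$ and of the circuit. Let $\alpha_0=\theta/(4C_1)$. To each existing vertex $j$ and for each sign $\pm$, we attach $P$ new vertices with diagonal entry $\alpha_0$ and $f=\pm1$. They are coupled to $j$ by the negative entry
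\[
-\frac1P\Big(\frac\theta4\mp\frac{\alpha_0\,e(j)}2\Big).
\]
This defines $A$. On the old vertices, we set $f=f'+2e$. On the new vertices, we set $s_n=\pm1$ for $n\ge1$, $\bar U_1=\pm1/\alpha_0$ and $\bar U_n=\pm2/\alpha_0$ for $n\ge2$. They satisfy the sign condition, and their rows have residual $O(1/P)$.

In the row of an old vertex $j$, the new vertices contribute $e(j)$ to $A\bar U_1$ and $2e(j)$ to $A\bar U_n$ for $n\ge2$. Thus $A\bar U_1=f$ in this row, and \eqref{eq residual} remains true for $A$ and $f$. For small $\kappa$, all row sums of $A$ are at least $r=\min\{\theta/4,\alpha_0/2\}$. The residuals are $O(\kappa^2)$ while $\mu=\kappa/\alpha^2$, so \eqref{eq certificate} holds for a fixed small $\kappa$.

The resulting graph has bounded degree and a bounded number of vertices per gate. Each weight is determined by the circuit and its initial state within distance two of a gate, so only finitely many weights occur. By Step 1 and \eqref{eq idle}, we have $\sign y_n(g)=s_n(g)$ at all times and $\sign u_n(g)=s_n(g)$ at idle times.

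{\bf Step 6. Turing machines.} One step of a fixed one-tape Turing machine on $T$ cells is a local rule. It is computed by a Boolean circuit of constant depth and size $O(T)$. We remove negations by carrying each bit together with its complement \cite{Gol77}. By inserting gates with one input, we arrange that the circuit has fan-out at most two and consists of levels $0,\dots,3k$, each reading only from the previous one.

We identify level $3k$ with level $0$ and place level $l$ in layer $l\bmod3$. Initially, level $0$ holds the starting configuration and all other gates are false. In the $l$-th evaluation, level $l\bmod 3k$ receives its correct values, and all other gates of that layer are false. Hence level $0$ runs through the configurations of the machine, and is entirely false in between.

For the first claim, take a machine which decides a PSPACE-complete language in polynomial space and, if it accepts, stays on the first cell in its accepting state. Let $g$ be the gate in level $0$ which records this event. The graph can be constructed in polynomial time. If the machine accepts, then $g$ becomes true and is reset infinitely often, so $u_n(g)$ changes sign infinitely often. Otherwise $y_n(g)<0$ for all $n\ge1$, and $u_n(g)=(y_n(g)+\rho u_{n-1}(g))/(1+\rho)<0$ by induction.

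For the second claim, take a machine which increments a binary counter between two end markers forever. It visits at least $2^{T-2}$ configurations, while $\nu=O(T)$.
\end{proof}

\section{Conclusion}\label{section conclusion}

The unconditional stability of CINEMA extends to FISTA, with a different energy, for $\rho\le1/2$ and no further (Theorems \ref{theorem stability} and \ref{theorem rest}). Among admissible multistep schemes, convergence on all graphs for all the potentials $W_R$ limits the mobility to twice that of split gradient descent (Corollary \ref{corollary barrier}). In this sense, the suggestion of \cite{ADG25} is correct: a large gain in speed requires giving up the stability guarantee.

The barrier concerns constant coefficients. It does not apply to methods which monitor the energy and restart, and it gives a reason to use such safeguards when $\rho>1/2$. Our examples for $W_R$ also rely on the discreteness of a graph or on a domain which imitates one. We do not know whether FISTA with $\rho<1$ can fail to converge for one of the potentials $W_R$ on a flat torus without spatial discretization.

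\appendix

\section{The speed of a flat interface}\label{appendix mobility}

\begin{proof}[Proof of Lemma \ref{lemma mobility}]
Let $s_n(x)=\sign(x+nv)$ and $\phi(x)=Ks_0(x)=\sign(x)(1-e^{-|x|})$. The function $\phi+f$ is a stationary solution of the linear recursion with input $s_0$ and constant force $f$. We add the unforced solution with input $s_n-s_0\in L^2(\R)$. By uniqueness, the sum is a traveling wave with $y_n=y_0(\cdot+nv)$, and by \eqref{eq representation}
\[
y_0(x)=\phi(x)+f-2\sum_{l\ge1}\int_0^{lv}k_l(x-x')\dd x', \qquad
k_l(x)=\frac1{2\pi}\int_\R\gamma_l\Big(\frac1{1+\xi^2}\Big)\frac{e^{\mathrm ix\xi}}{1+\xi^2}\dd\xi.
\]
The kernels $k_l$ are uniformly continuous and bounded by $\|\gamma_l\|_\infty$. We choose $f$ such that $y_0(0)=0$. As $v\to0$, dominated convergence gives
\[
\frac fv\to2\sum_l l\,k_l(0)=\frac1\pi\int_\R D\Big(\frac1{1+\xi^2}\Big)\frac{\dd\xi}{1+\xi^2}=D(1/2),
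\]
since $D$ is affine and $\int_\R(1+\xi^2)^{-2}\dd\xi=\pi/2$. Moreover, both $y_0-\phi$ and its derivative $-2\sum_l\big(k_l-k_l(\cdot-lv)\big)$ tend to zero uniformly. For small $v$, the function $y_0$ is therefore strictly increasing on $[-1,1]$ and has the sign of $\phi$ elsewhere. Thus $\sign y_n=s_n$.
\end{proof}

\section{Domains with thin channels}\label{appendix channels}

Reducing a domain with thin channels to finitely many degrees of freedom is classical, see e.g.\ \cite{HV84}. We include the short proof of the estimate which we need.

Place $2N$ unit squares in two rows of $N$ with gaps of length one, and number them cyclically. The domain $\Omega_\delta$ is obtained by joining the midpoints of the facing sides of consecutive squares by straight channels of length one and width $\delta<1/2$. The function $\iota v$ equals $v(j)$ on the $j$-th square and zero in the channels.

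\begin{proof}[Proof of \eqref{eq resolvent}]
Let $\|p\|\le1$, $u=(1+\sigma+L_\delta)^{-1}p$ and $v=\iota^*u$. Testing the equation with $u$ gives $\|u\|\le1$ and $\|\nabla u\|^2\le C\delta$. By the Poincar\'e and trace inequalities, $u-v(j)$ is $O(\delta^{1/2})$ both in $L^2$ of the $j$-th square and in $L^4$ of its boundary. By H\"older's inequality, the mean of $u$ over an adjacent channel opening is $v(j)+O(\delta^{1/4})$, and the $L^2$-norm of $u$ on the opening is $O(\delta^{1/2})$. Integrating along the channel shows that $u$ is $O(\delta^{1/2})$ in $L^2$ of the channel. Thus $\|u-\iota v\|\le C\delta^{1/2}$.

Now test the equation with the function which equals $\zeta(j)$ on the $j$-th square and is affine along the channels. The channel from $j$ to $j+1$ contributes $\Gamma(\zeta(j+1)-\zeta(j))$ times the difference of the means of $u$ over its two openings to the gradient term. The channels contribute $O(\delta^{1/2}\|\zeta\|)$ to the other terms. Hence $(1+\sigma+\Gamma L_0)v=\iota^*p+O(\delta^{1/4})$, and \eqref{eq resolvent} follows.
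\end{proof}

\end{document}
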